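# Scenario Design with an Empirical-Mean Cost: A Double-Logarithmic Sample Complexity for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex scenario program with $n$ variables and a fixed cost reaches accuracy $\eta$ and confidence $\delta$ with $O((n+\ln(1/\delta))/\eta)$ samples. Alamo, Tempo, Luque and Ramirez observe that this result does not directly cover a cost averaged over the samples that generate the constraints. We determine how far it extends to that case for linear programs over a polytope. Fix $n\ge4$, the confidence, the number of constraints per sample and the number of deterministic constraints (at least $2n$). As $\eta\to0$, the worst-case sample complexity lies between $\lfloor n/2\rfloor-1-o(1)$ and $\lfloor n/2\rfloor+o(1)$ times $\eta^{-1}\ln\ln(1/\eta)$. Thus no bound proportional to $1/\eta$ exists, while the factor $\ln(1/\eta)$ of statistical learning theory can be replaced by its logarithm. The upper bound needs no assumption on the distribution. A separate example shows that the fixed-cost sample size can already fail for $n=32$, $\eta=0.01$ and $\delta=10^{-6}$.

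## 1 Introduction

Randomized design replaces an uncertain constraint by finitely many sampled instances. Two kinds of results say how many samples are needed. The scenario approach [6,7] concerns the minimizer of a fixed cost under convex constraints. For it, Alamo, Tempo, Luque and Ramirez [1, Theorem 4] obtain the sufficient condition

$$N\ge\frac1\eta\,\frac{e}{e-1}\left(\ln\frac1\delta+n-1\right).\tag{1}$$

Statistical learning theory [2,10] covers all feasible points at once. With a fixed number of linear constraints per sample, it requires order $(n\ln(1/\eta)+\ln(1/\delta))/\eta$ samples.

In many designs the performance is also uncertain, and the natural cost is its average over the available samples. This happens in the identification example of [1], which is a linear program. In Section 8.2 of that paper, the authors note that scenario theory does not apply directly to the empirical mean, and they compute the exact mean instead. We ask whether a bound like (1), perhaps with a larger constant, holds for linear programs with an empirical-mean cost.

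Feasibility under such costs has been studied for sample average approximation. Chen and Luedtke [8] and Lam and Li [16] give bounds which, for general linear constraints, contain the factor $\ln(1/\eta)$. Liu [17] obtains binomial bounds when the constraints form finitely many nested chains. The factor $\ln(1/\eta)$ is necessary for rules that deliberately seek unsampled constraints, by coupon-collector arguments [3]; see also the largest-gap example of Calafiore [5, Proposition 10.1]. To our knowledge, for linear programs with an empirical-mean cost, the gap between the orders $1/\eta$ and $\ln(1/\eta)/\eta$ had not been narrowed from either side.

Our first contribution is a construction, for $n\ge4$, in which the probability of violation is $(\lfloor n/2\rfloor-1-o(1))\ln\ln N/N$. It uses one linear constraint per sample and a box as the design set. The cost records which of about $\ln N$ rare constraints have been drawn, and the other constraints steer the solution towards those that have not.

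Our second contribution is the upper bound $(\lfloor n/2\rfloor+o(1))\ln\ln N/N$, uniformly over problems of a fixed size and at fixed confidence. Its proof shows that the cost of a block of samples can essentially only certify the absence of constraints within a set of probability $O(\ln N/N)$. Learning theory is then needed only on that set. Both bounds are proved for finite $N$ and track the number of deterministic constraints.

The proof combines several existing ideas: placing the support constraints in one block [4], Dudley's packing argument [11] and its use in one-way communication [15], the decomposition of an event into dense pieces [12], symmetrization with a large second sample [14], and Clarkson–Shor counting [9]. We prove the versions that we need.

Section 2 formulates the problem. Sections 3 and 4 contain the two bounds, and Section 5 converts them into sample complexities. Section 6 gives a numerical example and Section 7 concludes. An auxiliary lemma is proved in the appendix.

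## 2 Problem Statement

Let $P$ be a probability measure on $\mathcal W$. Let $\Theta\subset\mathbb R^n$, $n\ge2$, be a nonempty bounded polyhedron described by at most $F$ inequalities. Let $A(w)\in\mathbb R^{r\times n}$, $b(w)\in\mathbb R^r$ and $c(w)\in\mathbb R^n$ be measurable functions of $w$. We call these data a *problem of size* $(n,r,F)$.

Given i.i.d. samples $w^{(1)},\dots,w^{(N)}$ with law $P$, consider

$$\min_{\theta\in\Theta}\ \frac1N\sum_{i=1}^N c(w^{(i)})^T\theta\quad\text{subject to}\quad A(w^{(i)})\theta\le b(w^{(i)}),\ \ i=1,\dots,N.\tag{2}$$

When (2) is feasible, $\hat\theta_N$ denotes its lexicographically smallest minimizer. This point is a vertex, obtained by solving finitely many linear systems and comparing the results. It is therefore measurable.

**Definition 1 (probability of violation).** The violation set of $\theta$ is $\mathcal V(\theta)=\{w:A(w)\theta\not\le b(w)\}$. Its probability of violation is $E(\theta)=P(\mathcal V(\theta))$.

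**Definition 2 (sample complexity).** For $\eta,\delta\in(0,1)$, $N^*(\eta,\delta)$ is the least $N_0$ such that

$$\Pr\{\text{(2) is feasible and }E(\hat\theta_N)>\eta\}\le\delta$$

for every $N\ge N_0$ and every problem of size $(n,r,F)$.

A multisample *misses* a set if none of its elements belongs to that set. From now on, $C$ and the constants in $O(\cdot)$ are absolute. We write

$$h=\lfloor n/2\rfloor,\qquad \ell=\min\{N,\ \ln\max(N,F)\}.$$

Since $F\ge3$, we have $\ell\ge1$. If $N\ge F$, then $\ell=\ln N$.

## 3 Lower bound for the probability of violation

**Theorem 1.** *Let $n\ge4$, $F\ge2n$ and $\gamma\in(0,1)$. Suppose that $\ell\ge3$ and*

$$\lambda:=\ln\frac{\gamma\,\ell}{16n^2\ln\ell}>0.$$

*There is a problem of size $(n,1,F)$, depending on $N$, for which, with probability at least $1-\gamma$, program (2) has a unique minimizer and*

$$E(\hat\theta_N)=(h-1)\lambda/N.$$

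*The set $\mathcal W$ is finite, and one point satisfies all the constraints strictly. If $N\ge F$, then $\Theta$ is a box.*

**Proof.** *Parameters.* Put

$$q=h-1,\qquad m=\left\lfloor\frac{\ell}{8q\ln\ell}\right\rfloor,\qquad B=m^3,\qquad T=B^{qm}.$$

Since $n\ge2q$, the quantity inside the floor is at least $8qe^\lambda/\gamma$. Hence

$$m\ge4qe^\lambda/\gamma.\tag{3}$$

In particular, $m\ge5$, $\lambda\le\ln m\le\ln\ell$ and $4n\le20q\le m^2$. It follows that

$$qm\lambda\le N/8,\qquad (4nT)^2\le m^{8qm}\le e^\ell\le\max(N,F).\tag{4}$$

Write $\theta=(t,z,x)$ with $x\in\mathbb R^{n-2}$, and impose the box $|t|\le T$, $|z|\le T^2$, $\|x\|_\infty\le1$. The vector $x$ consists of $q$ planar blocks $x_1,\dots,x_q$, with one spare coordinate if $n$ is odd.

*Rare constraints.* Let $v_1,\dots,v_m$ be equally spaced unit vectors in the plane. For $1\le i\le q$ and $1\le j\le m$, the scenario $(i,j)$ has probability $\lambda/N$ and imposes

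$$v_j^Tx_i\le\cos(\pi/m).\tag{5}$$

Among the constraints of block $i$, the point $x_i=v_j$ violates only $(i,j)$. Give this scenario the weight $\omega(i,j)=B^{(i-1)m+j-1}$.

Each integer $\tau\in[0,T)$ has one base-$B$ digit for each pair $(i,j)$. Define $\phi(\tau)\in[-1,1]^{n-2}$ as follows. Its block $i$ is $v_j$, where $j$ is the first index for which the digit $(i,j)$ is zero. If there is no such index, the block is zero. The spare coordinate is zero.

*Steering constraints.* For each integer $\tau\in[0,T)$, consider

$$z-2\tau t+\tau^2\ \ge\ \tfrac12\,\|(t-\tau,\ x-\phi(\tau))\|_\infty.\tag{6}$$

Altogether these are $2(n-1)T$ linear inequalities.

If $N\ge F$, make each inequality a scenario of weight zero, and divide the remaining probability equally among them. By (4), each has probability at least $1/(4nT)$.

If $N<F$, include them in the description of $\Theta$, which (4) permits. Assign the remaining probability to a scenario of weight zero with the constraint $0\le1$.

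In both cases $(t,z,x)=(0,2,0)$ satisfies all the constraints strictly.

*Cost.* Set $c(w)^T\theta=z-2N\omega(w)t$. The empirical mean is $z-2Yt$, where $Y=\sum_{k=1}^N\omega(w^{(k)})$.

Suppose that the following three events occur.

(a) Fewer than $B$ of the samples are rare scenarios.

(b) In every block, some rare scenario is not drawn.

(c) All the inequalities (6) are present in (2).

By (a), $Y<T$ and the digits of $Y$ are the multiplicities of the rare scenarios. Consider $\theta^\circ=(Y,Y^2,\phi(Y))$, which lies in the box. It satisfies (6) for $\tau=Y$. It also satisfies (6) for $\tau\ne Y$, because then

$$(Y-\tau)^2\ge\tfrac12\max\{|Y-\tau|,2\}.$$

By (b), it violates exactly one rare constraint in each block, and none of these has been drawn. Thus $\theta^\circ$ is feasible and $E(\theta^\circ)=q\lambda/N$.

By (c) and (6) with $\tau=Y$, every feasible point has cost at least $-Y^2$, with equality only at $\theta^\circ$. Hence $\theta^\circ$ is the unique minimizer.

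*Probability of (a)–(c).* By Markov's inequality, (a) fails with probability at most $qm\lambda/m^3\le q/m$.

A given rare scenario is absent with probability

$$(1-\lambda/N)^N\ge e^{-\lambda-\lambda^2/N}\ge e^{-\lambda}/2,$$

where we used (4) and $\lambda\le m$. Two absences are negatively correlated, since $1-2\lambda/N\le(1-\lambda/N)^2$. The number of absent scenarios in a block therefore has variance at most its mean. By Chebyshev's inequality, (b) fails with probability at most $2qe^\lambda/m$.

Event (c) is certain if $N<F$. Otherwise put $s=4nT$, so that $N\ge s^2$. Then (c) fails with probability at most $se^{-s}\le1/s\le1/m$.

The three probabilities sum to at most $4qe^\lambda/m$, which is at most $\gamma$ by (3). ∎

## 4 Upper bound for the probability of violation

### 4.1 Separating the cost from the constraints

Split the multisample into a block $X$ of size $N_1$ and a block $Z$ of size $N_2=N-N_1$. Let $y(X)$ and $y(Z)$ be the sums of their cost vectors. Let $\Theta_Z$ be the set of points of $\Theta$ that satisfy the constraints of $Z$.

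For $y\in\mathbb R^n$, let $\theta(y,Z)$ be the lexicographically smallest minimizer of $(y+y(Z))^T\theta$ over $\Theta_Z$. If $\Theta_Z$ is empty, let it be a fixed symbol with empty violation set.

**Lemma 1.** *Suppose that $N\ge4n$ and $N_2\ge N/2$. Put $\tilde\theta=\theta(y(X),Z)$. For every $\eta>0$,*

$$\Pr\{\text{(2) is feasible},\ E(\hat\theta_N)>\eta\}\le3^n\Pr\{E(\tilde\theta)>\eta,\ X\text{ misses }\mathcal V(\tilde\theta)\}.$$

**Proof.** Fix a feasible multisample, and order the points of $\Theta$ by its empirical cost and then lexicographically. The points that precede $\hat\theta_N$ form a convex set. This set is disjoint from the intersection of the $N$ sampled constraint sets, and that intersection is nonempty. By Helly's theorem, some $n$ samples already exclude all the preceding points.

Now permute the multisample uniformly at random. This changes neither its distribution, its empirical cost nor $\hat\theta_N$. The $n$ selected samples all fall in $Z$ with probability

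$$\prod_{i=0}^{n-1}\frac{N_2-i}{N-i}\ge3^{-n}.$$

When they do, $\tilde\theta=\hat\theta_N$, and this point satisfies the constraints of $X$. ∎

The point $\tilde\theta$ depends on $X$ only through $y(X)$. This vector may identify $X$ completely, but the next lemma shows that the program can use little of that information. Define the pseudometric

$$\Delta(y,y')=\Pr\{\theta(y,Z)\ne\theta(y',Z)\}.$$

**Lemma 2.** *Let $L=F+rN$ and $\epsilon\in(0,1)$. There are $y_1,\dots,y_K\in\mathbb R^n$, with*

$$\ln K\le2n\ln(10nL^{2n}/\epsilon),$$

*such that every $y$ satisfies $\Delta(y,y_k)\le\epsilon$ for some $k$.*

**Proof.** The polytope $\Theta_Z$ has at most $L^n$ vertices. For fixed $Z$, the point $\theta(y,Z)$ is determined by the signs of the affine functions $y\mapsto(y+y(Z))^T(v-v')$, over at most $L^{2n}/2$ pairs of vertices $v,v'$.

Any $M$ affine functions on $\mathbb R^n$ realize at most $\sum_{i\le n}2^i\binom Mi\le(2M+1)^n$ sign vectors in $\{-,0,+\}^M$. This follows by adding one function at a time and restricting to its zero set.

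Suppose that $K\ge2$ points have pairwise distances greater than $\epsilon$. Draw $s=\lceil2\epsilon^{-1}\ln K\rceil$ independent copies of $Z$. Since $\binom K2(1-\epsilon)^s<1$, some realization distinguishes every pair of the points. Therefore

$$K^{1/n}\le sL^{2n}+1\le5L^{2n}\epsilon^{-1}\ln K\le10nL^{2n}\epsilon^{-1}K^{1/(2n)}.$$

This gives the stated bound on $K$. A maximal separated set has the required covering property. ∎

### 4.2 Locating the missing constraints

The following lemma says that an event of probability $e^{-H}$ about $X$ can be divided into pieces with a useful property. On each piece, $X$ still works as a validation set outside a region of probability $2H/N_1$.

**Lemma 3.** *Let $\mathcal C\subset\mathcal W^{N_1}$ be measurable and let $H>0$. There are finitely many disjoint sets $\mathcal C_j\subset\mathcal C$ of positive probability, which cover $\mathcal C$ up to probability $e^{-H}$, and sets $R_j\subset\mathcal W$ with $P(R_j)\le2H/N_1$, such that for every measurable $V$*

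$$\Pr\{X\text{ misses }V\mid X\in\mathcal C_j\}\le2e^{-N_1P(V\setminus R_j)/2}.\tag{7}$$

**Proof.** Let $\mathcal D$ be the part of $\mathcal C$ not yet covered, and suppose that its probability exceeds $e^{-H}$. For measurable $R$ define

$$\Phi(R)=\Pr\{X\in\mathcal D,\ X\text{ misses }R\}\,e^{N_1P(R)/2}.$$

Since $X$ misses $R$ with probability at most $e^{-N_1P(R)}$, we have $\Phi(R)\le e^{-N_1P(R)/2}$.

Choose $R$ with $\Phi(R)\ge\max\{\Phi(\emptyset),\tfrac12\sup\Phi\}$. Then $\Phi(R)>e^{-H}$, so $P(R)\le2H/N_1$. Take as the next piece the multisamples in $\mathcal D$ that miss $R$. The inequality $\Phi(R\cup V)\le2\Phi(R)$ is exactly (7).

This piece has probability $\Phi(R)e^{-N_1P(R)/2}\ge e^{-2H}$. The procedure therefore stops after finitely many steps. ∎

Inside the exceptional region we use the other block, which is independent of that region.

**Lemma 4.** *Let $\theta_Z$ be a measurable choice of a point of $\Theta_Z$, with the same convention as above when $\Theta_Z$ is empty. Let $R$ be a fixed set with $N_2P(R)\le\mu$, where $\mu\ge n$. For integers $\kappa\ge2$ and $u\ge1$,*

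$$\Pr\{P(\mathcal V(\theta_Z)\cap R)>u/N_2\}\le(5\kappa rn)^{4n}\,\mu^h\,e^{-\kappa u/(\kappa+2)}.$$

The proof is in the appendix. The important feature is that the polynomial factor involves $\mu$ and not $N_2$.

### 4.3 The main bound

**Theorem 2.** *Consider any problem of size $(n,r,F)$, any $N\ge1$ and any $\delta\in(0,1)$. Put*

$$\Lambda=h\ln\ell,\qquad G=n\ln(rn)+\ln\frac1\delta.$$

*With probability at least $1-\delta$, either (2) is infeasible or*

$$E(\hat\theta_N)\le\frac{\Lambda+C\,(G+\sqrt{\Lambda G})}{N}.\tag{8}$$

**Proof.** It suffices to prove, for each integer $\kappa\ge2$, the bound

$$N\,E(\hat\theta_N)\le\frac{\kappa+2}{\kappa-1}\,\Lambda+O(\kappa G),\tag{9}$$

because the choice $\kappa=2+\lfloor\sqrt{\Lambda/G}\rfloor$ then gives (8). Since $G\ge n\ln2$, inequality (9) is trivial when $N<\max\{4n,\kappa\}$. We assume that $N\ge\max\{4n,\kappa\}$.

If $\ell=N$, apply Lemma 4 to the whole multisample, with $R=\mathcal W$, $\mu=N$ and

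$$u=\left\lceil\tfrac{\kappa+2}{\kappa}\left(\Lambda+4n\ln(5\kappa rn)+\ln\tfrac1\delta\right)\right\rceil.$$

This gives (9).

Suppose now that $\ell=\ln\max(N,F)$. Take $N_1=\lfloor N/\kappa\rfloor$, so that $N_1\ge N/(2\kappa)$ and $N_2\ge(1-1/\kappa)N$. Put

$$\epsilon=\frac{\delta}{4\cdot3^n},\qquad H=24n^2r\ell\left(1+\frac1n\ln\frac1\delta\right),\qquad\mu=4\kappa H.$$

We have $L\le2re^\ell$, $\ln(2r)\le r$ and $\ln(40n3^n)\le4n$. The number $K$ of Lemma 2 therefore satisfies

$$\ln\frac K\epsilon\le3n\ln\frac{10nL^{2n}}\epsilon\le3n^2\left(4+2r+2\ell+\frac1n\ln\frac1\delta\right)\le H.\tag{10}$$

Define $\eta=\eta_1+u/N_2$, where

$$\eta_1=\frac{4\kappa}N\ln\frac2\epsilon,\qquad u=\left\lceil\tfrac{\kappa+2}{\kappa}\left(h\ln\mu+4n\ln(5\kappa rn)+\ln\tfrac1\epsilon\right)\right\rceil.$$

We show that the probability on the right side of Lemma 1 is at most $4\epsilon$.

Let $k(X)$ be the first index with $\Delta(y(X),y_k)\le\epsilon$. Since $X$ and $Z$ are independent, $\tilde\theta=\theta(y_{k(X)},Z)$ except with probability at most $\epsilon$. Apply Lemma 3 to each of the $K$ events $\{k(X)=k\}$. By (10), the uncovered parts have total probability at most $\epsilon$.

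Condition on $X$ belonging to one piece, with index $k$ and exceptional set $R$. The blocks remain independent, and $Z$ keeps its original law. The point $\theta_Z=\theta(y_k,Z)$ depends only on $Z$. If $E(\theta_Z)>\eta$ and $X$ misses $\mathcal V(\theta_Z)$, one of the following events occurs.

(i) $P(\mathcal V(\theta_Z)\setminus R)>\eta_1$ and $X$ misses $\mathcal V(\theta_Z)$. Applying (7) for each fixed $Z$, this has conditional probability at most $2e^{-N_1\eta_1/2}\le\epsilon$.

(ii) $P(\mathcal V(\theta_Z)\cap R)>u/N_2$. Since $N_2P(R)\le2HN/N_1\le\mu$, Lemma 4 bounds the conditional probability by $\epsilon$.

Averaging over the pieces gives the bound $4\epsilon$. By Lemma 1, the probability that (2) is feasible and $E(\hat\theta_N)>\eta$ is at most $\delta$.

Finally, $\ln(1+a)\le a$ yields

$$h\ln\mu\le\Lambda+n\ln(96\kappa n^2r)+\ln\tfrac1\delta=\Lambda+O(\kappa G).$$

Also $\ln(2/\epsilon)=O(G)$. Hence $N\eta\le N\eta_1+\kappa u/(\kappa-1)$ is bounded by the right side of (9). ∎

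## 5 Sample complexity and comparison with other bounds

**Corollary 1.**

*(i) For every size $(n,r,F)$ and all $\eta,\delta\in(0,1)$,*

$$N^*(\eta,\delta)\le\frac C\eta\left(n\ln\Big(rn\ln\frac F\eta\Big)+\ln\frac1\delta\right).$$

*(ii) For fixed $n\ge4$, $r\ge1$, $F\ge2n$ and $\delta\in(0,1)$,*

$$\lfloor n/2\rfloor-1\le\liminf_{\eta\to0}\frac{\eta N^*(\eta,\delta)}{\ln\ln(1/\eta)}\le\limsup_{\eta\to0}\frac{\eta N^*(\eta,\delta)}{\ln\ln(1/\eta)}\le\lfloor n/2\rfloor.$$

*(iii) There is an absolute constant $C_0$ with the following property. If $n\ge4$, $\delta\le1/2$, $2n\le F\le1/\eta$ and $\ln(1/\eta)\ge\max\{r,C_0n^3\}$, then $N^*(\eta,\delta)$ is within absolute constant factors of*

$$\frac1\eta\left(n\ln\ln\frac1\eta+\ln\frac1\delta\right).$$

**Proof.** (i) Theorem 2 gives $NE(\hat\theta_N)\le C'(n\ln\ln(FN)+G)$ for an absolute $C'\ge1$. Write $N=s/\eta$ with $s\ge1$. Then

$$\ln\ln(FN)\le\ln\ln(F/\eta)+\ln s,\qquad C'n\ln s\le s/2+C'n\ln(2C'n).$$

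The bound is therefore at most $s$ whenever $s\ge C(n\ln\ln(F/\eta)+G)$.

(ii) For large $N$ we have $\ell=\ln N$. The right side of (8) is then $(h+o(1))\ln\ln N/N$. Since $\ln\ln N/N$ is eventually decreasing, the upper limit follows.

For the lower limit, fix $\gamma<1-\delta$ and $0<a<h-1$, and take $N=\lfloor a\eta^{-1}\ln\ln(1/\eta)\rfloor$. In Theorem 1 we have $\lambda=(1+o(1))\ln\ln(1/\eta)$. For small $\eta$, it follows that $E(\hat\theta_N)>\eta$ with probability greater than $\delta$. Repeating the constraint covers $r>1$.

(iii) The upper bound follows from (i). For the lower bound, take $\gamma=1/4$ and $N\ge1/\eta$. Then $\ell=\ln N\ge C_0n^3$, so for large $C_0$

$$\lambda\ge\ln\frac{\ell^{1/3}}{64\ln\ell}\ge\frac14\ln\ln\frac1\eta.$$

Theorem 1 gives $N^*\ge(h-1)\ln\ln(1/\eta)/(4\eta)$, and $h-1\ge n/5$.

For the confidence term, take a fixed cost on a box and a single nontrivial constraint, of probability $2\eta$, that cuts off the minimizer. It is missed with probability $(1-2\eta)^N\ge e^{-4\eta N}$. Hence $N^*\ge\ln(1/\delta)/(4\eta)$. ∎

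For $n\ge4$, part (ii) shows that (1) cannot be extended to empirical-mean costs by enlarging its constant, even by a factor depending on $n$ and $\delta$. Part (i) improves the dependence on $\eta$ in [2,8,10,16] for this class of programs. The improvement concerns the optimal solution, whereas the learning-theory bounds hold for all feasible points.

The dependence on $F$ has no counterpart in (1), and it cannot be removed. If $F\ge e^N$, then $\ell=N$, and Theorem 1 gives a probability of violation $(h-1-o(1))\ln N/N$ for fixed $n\ge4$. A bound that ignores the deterministic constraints must therefore contain the full logarithm.

## 6 Numerical example

Theorem 1 needs very large sample sizes. We now give a simpler example in which (1) fails at ordinary parameter values.

Let $\Theta=[-1,1]^n$ and $N\ge2n$. A scenario is a triple $(i,s,v)$, drawn uniformly from $\{1,\dots,n\}\times\{-1,1\}\times(0,1)$. It imposes $s\theta_i\le v$ and has cost $sv^{-\alpha}\theta_i$, where $\alpha>0$.

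Let $v_i^s$ be the least sampled $v$ with labels $(i,s)$, or $1$ if there is none. The feasible interval for $\theta_i$ is $[-v_i^-,v_i^+]$. Almost surely, for all large $\alpha$, the sample with the smallest $v$ determines the sign of the cost of $\theta_i$. That sign sends $\theta_i$ to the opposite end of the interval. Consequently

$$E(\hat\theta_N)=\sum_{i=1}^n\max\{D_i^+,D_i^-\},\qquad D_i^s=\frac{v_i^s}{2n}.$$

The formula also covers a coordinate with no samples, for which $\theta_i=-1$.

On $[0,1/(2n))^{2n}$, the joint survival function of the $D_i^s$ is $(1-\sum_k a_k)^N$. Thus they are distributed as the first $2n$ spacings of $N$ uniform points, truncated at $1/(2n)$. If $\eta<1/(2n)$, the truncation does not affect the event $E(\hat\theta_N)>\eta$.

Uniform spacings are independent standard exponentials divided by their sum. For two such exponentials $\xi,\xi'$, the variables $|\xi-\xi'|$ and $2\min\{\xi,\xi'\}$ are again independent standard exponentials, with the same sum. Since $\max\{\xi,\xi'\}=|\xi-\xi'|+\min\{\xi,\xi'\}$, we obtain

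$$\lim_{\alpha\to\infty}\Pr\{E(\hat\theta_N)>\eta\}=\Pr\left\{\frac{U_{(n)}+U_{(2n)}}2>\eta\right\},\tag{11}$$

where $U_{(k)}$ is the $k$th smallest of $N$ uniform points. With a fixed cost, the worst case is $\Pr\{U_{(n)}>\eta\}$ [7]. The variable in (11) has a mean $3/2$ times as large.

Section 8.2 of [1] uses $n=32$, $\eta=0.01$ and $\delta=10^{-6}$, for which (1) gives $N=7090$. The event on the right of (11) occurs if exactly 31 points lie in $[0,0.0075]$ and exactly 32 lie in $(0.0075,0.0125]$. This alone has probability

$$\frac{7090!}{31!\,32!\,7027!}\,(0.0075)^{31}(0.005)^{32}(0.9875)^{7027}\approx1.7\cdot10^{-5}.$$

For large $\alpha$, the probability of failure therefore exceeds $10\delta$. This does not contradict [1], whose theorem assumes a fixed cost.

## 7 Conclusions

For linear programs of fixed size with $n\ge4$ and $F\ge2n$, using the same samples in the cost and in the constraints raises the worst-case sample complexity from order $1/\eta$ to order $\ln\ln(1/\eta)/\eta$. The leading coefficient lies between $\lfloor n/2\rfloor-1$ and $\lfloor n/2\rfloor$. We have not determined its exact value, nor whether the double logarithm is necessary for $n=2$ or $n=3$.

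The lower bound uses ill-conditioned instances that depend on $N$, and it makes no claim about the particular identification problem of [1]. The constants in the upper bound have not been optimized. When an explicit sample size is needed, one can average the cost over an independent multisample, after which (1) applies conditionally.

## References

[1] T. Alamo, R. Tempo, A. Luque, D.R. Ramirez. Randomized methods for design of uncertain systems: sample complexity and sequential algorithms. *Automatica* 52, 2015. arXiv:1304.0678.

[2] T. Alamo, R. Tempo, E.F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Trans. Automat. Control* 54, 2009.

[3] P. Auer, R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning* 66, 2007.

[4] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

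[5] G.C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.

[6] G.C. Calafiore, M.C. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51, 2006.

[7] M.C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.

[8] R. Chen, J. Luedtke. On sample average approximation for two-stage stochastic programs without relatively complete recourse. *Math. Program.* 196, 2022. arXiv:1912.13078.

[9] K.L. Clarkson, P.W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[10] D.P. de Farias, B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.* 29, 2004.

[11] R.M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.

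[12] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.

[13] R. Kaas, J.M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 1980.

[14] J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.* 7, 1992.

[15] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.

[16] H. Lam, F. Li. General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension. *SIAM J. Optim.* 32, 2022.

[17] R.P. Liu. On feasibility of sample average approximation solutions. *SIAM J. Optim.* 30, 2020. arXiv:1904.00137.

[18] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

## Appendix: Counting violation patterns

We use two published facts. By the upper bound theorem [18], an $n$-dimensional polytope with at most $M$ facets has at most $2M^h$ vertices. A binomial variable whose mean is an integer has that integer as a median [13].

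**Property 1.** *Given scenarios $w_1,\dots,w_M$ and an integer $j\ge1$, at most $6(4rj)^n(rM+n+1)^h$ sets of cardinality $j$ have the form $\{i:w_i\in\mathcal V(\theta)\}$ with $\theta\in\mathbb R^n$.*

**Proof.** Choose one witness $\theta$ for each such set, and a simplex containing all the witnesses in its interior. Increase the right sides of the $rM$ inequalities slightly, so that every witness satisfies or violates each of them strictly, with its pattern unchanged. A further small perturbation puts all the hyperplanes, including those of the simplex, in general position.

The witnesses now lie in distinct bounded cells of the arrangement. Each of these cells has a vertex in the simplex that violates at most $rj$ inequalities. Each vertex belongs to at most $2^n$ cells.

Keep the simplex, and keep each other inequality independently with probability $p=1/(rj+1)$. Each of the vertices above is a vertex of the resulting polytope with probability at least $p^n(1-p)^{rj}\ge p^n/e$. That polytope has at most $2(rM+n+1)^h$ vertices. The number of witnesses is therefore at most

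$$2^n\cdot e\,(rj+1)^n\cdot2(rM+n+1)^h\le6(4rj)^n(rM+n+1)^h.\qquad∎$$

**Proof of Lemma 4.** Let $p_0$ be the probability to be bounded. Draw an independent multisample $Z'$ of size $\kappa N_2$. Given a $Z$ with $P(\mathcal V(\theta_Z)\cap R)>u/N_2$, the number of elements of $Z'$ in $\mathcal V(\theta_Z)\cap R$ stochastically dominates a binomial variable of mean $\kappa u$. It is thus at least $\kappa u$ with probability at least $1/2$. No element of $Z$ belongs to this set.

Pool the two multisamples, and let $M$ be the number of their elements in $R$. Under a uniformly random permutation of the pool, a given set of $j$ elements lies entirely in $Z'$ with probability at most $(\kappa/(\kappa+1))^j\le e^{-j/(\kappa+1)}$. Applying Property 1 to the $M$ elements in $R$ gives

$$p_0\le12\;\mathbb E\big[(rM+n+1)^h\big]\sum_{j\ge\kappa u}(4rj)^ne^{-j/(\kappa+1)}.\tag{12}$$

The variable $M$ is binomial with mean at most $(\kappa+1)\mu$. The inequality $\mathbb E[M^i]\le\mathbb E[M]\,\mathbb E[(M+1)^{i-1}]$ gives, by induction, $\|M\|_h\le\mathbb E[M]+h$. Since $\mu\ge n$ and $\kappa\ge2$, the expectation in (12) is at most $(3\kappa r\mu)^h$.

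Next, write $1/(\kappa+1)=1/(\kappa+2)+a$, where $1/(3\kappa^2)\le a\le1$. From $j^n\le n!\binom{j+n}{n}$ we get

$$\sum_{j\ge0}j^ne^{-aj}\le\frac{n!}{(1-e^{-a})^{n+1}}\le n^n(6\kappa^2)^{n+1}.$$

Substitution in (12) yields

$$p_0\le12(3\kappa r)^h(4rn)^n(6\kappa^2)^{n+1}\,\mu^h\,e^{-\kappa u/(\kappa+2)}.$$

For $n\ge2$ we have $72\kappa^2\le(9\kappa)^n$ and $(3\kappa r)^h\le(2\kappa r)^n$. The factor preceding $\mu^h$ is therefore at most $(432\kappa^4r^2n)^n\le(5\kappa rn)^{4n}$. ∎
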